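\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cc}{\mathbf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A short proof of asymptotic normality of the maximum likelihood
estimator for cooperative sequential adsorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penrose and Shcherbakov proved that the maximum likelihood estimator for
cooperative sequential adsorption is asymptotically normal in the
thermodynamic limit. We derive their theorem from a single expansion of the
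likelihood ratio, used once at imaginary and once at real arguments. The one
law of large numbers that is needed is proved directly.
\end{abstract}

\section{Introduction}

This paper returns to a theorem of Penrose and Shcherbakov \cite{PS11} on
statistical inference for cooperative sequential adsorption (CSA). In this
model, which comes from surface physics and chemistry (\cite{Evans}),
particles settle one at a time in a window, and each changes the rate at which
later particles settle nearby. The continuum version considered here was
introduced in \cite{Sch06}. It was shown in \cite{PS09} that the maximum
likelihood estimator (MLE) of the rates is consistent when the window expands
and the number of points is proportional to its volume. Asymptotic normality
in this limit is the main result of \cite{PS11}.

The proof in \cite{PS11} is the only one we know of; see also the survey
\cite{Sch23}. It expands the likelihood equations, and so requires consistency
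of the MLE and convergence of the Hessian at random intermediate parameters.
For these it relies on \cite{PS09}, and through it on the limit theory for
sequential packing in \cite{PY}. The score is treated by the martingale central
limit theorem of \cite{McLeish}, whose hypotheses are checked by computing
mixed moments of order up to four.

Our proof uses none of these results. In logarithmic parameters the likelihood
ratio has a quadratic expansion, formula (\ref{key}) below, with a non-random
error bound that holds for complex arguments too. At imaginary arguments the
expansion gives the limiting characteristic function of the score. At real
arguments, by concavity, it gives existence, uniqueness, consistency and
normality of the MLE together. The geometry of the model enters through one
law of large numbers at the true parameter. This we prove in continuous time,
where it reduces to a variance bound at a fixed time. The limit matrix is an
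integral of non-degenerate covariance matrices, so no determinants are needed.

The individual devices are classical. Normality of the score is deduced from
convergence of the information in \cite{Sweeting}, in the spirit of Le Cam's
theory. Division by conditional characteristic functions is a standard tool
for dependent sums (see, e.g., \cite{Jak}). The concavity argument is that of
Hjort and Pollard \cite[Lemma 2]{HP}; see also \cite{AG} on Cox's partial
likelihood, which has the same form as the CSA likelihood. Localisation by
chains of earlier arrivals is used for adsorption models in \cite{Pen,PY}. All
these arguments are written out below. We quote only textbook facts, namely
L\'evy's continuity theorem, moment formulae for Poisson processes and the
variance formula for a compensated counting process.

\section{CSA as a thinning of Poisson arrivals}
\label{model}

Fix $R>0$, an integer $N\geq1$ and the true parameter
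$\beta=(\beta_1,\ldots,\beta_N)\in(0,\infty)^N$. Put $\beta_0=1$, $\beta_j=0$
for $j>N$, and $b=\max_j\beta_j$. Let $B(x,r)$ be the closed ball in $\R^d$
with centre $x$ and radius $r$, and let $\nu(x,\eta)$ be the number of points
of a configuration $\eta$ in $B(x,R)$.

Take a Poisson process of unit intensity on $\R^d\times(0,\infty)\times(0,b)$,
and call its point $(x,s,u)$ an \emph{arrival} at location $x$ and time $s$
with mark $u$. Given a bounded Borel set $D$, examine the arrivals located in
$D$ in order of time. Accept $(x,s,u)$ if $u<\beta_{\nu(x,\eta)}$, where $\eta$
is the set of locations accepted before time $s$. Write $\eta^D_t$ for the set
of locations accepted up to time $t$.

The accepted locations $X_1,X_2,\ldots$ form the CSA sequence in $D$. Indeed,
given $X(k-1)=(X_1,\ldots,X_{k-1})$, the point $X_k$ has density
\begin{equation}
\label{dens}
\frac{\beta_{\nu(x,X(k-1))}}{\int_D\beta_{\nu(y,X(k-1))}\,dy},\qquad x\in D.
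\end{equation}
The sequence ends, or \emph{jams}, when the denominator vanishes. Note that a
set of diameter at most $R$ never holds more than $N+1$ accepted points.

\section{Notation and assumptions}
\label{notation}

Let $D_m$ be the cube of volume $m$ centred at the origin. From now on
$X_1,X_2,\ldots$ is the CSA sequence in $D_m$, and $M_m$ is its length. By the
preceding observation $M_m/m$ is bounded by a constant. Its limit in
probability is the jamming density $\theta_\infty$ (see the Appendix). The
first $\ell_m$ points are observed.

\begin{assum}
\label{A1}
As $m\to\infty$, $\ell_m/m\to\mu\in(0,\theta_\infty)$.
\end{assum}

Thus $\P(M_m\geq\ell_m)\to1$. It does not matter for the results how the
likelihood and the MLE are defined off this event, or whether one conditions
on it. For $k>M_m$ put $X(k)=X(M_m)$.

Let $\Gamma_{j,k}$ be the volume of $\{x\in D_m:\nu(x,X(k))=j\}$, and let
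$\Gamma_k=(\Gamma_{0,k},\ldots,\Gamma_{N,k})$. Then $\Gamma_k=0$ exactly when
$k\geq M_m$. By (\ref{dens}), the log likelihood of a parameter
$\alpha\in(0,\infty)^N$, with $\alpha_0=1$, is
\begin{equation}
\label{loglik}
L_m(\alpha)=\sum_{k=1}^{\ell_m}
\log\frac{\alpha_{\nu(X_k,X(k-1))}}{\sum_{j=0}^N\alpha_j\Gamma_{j,k-1}}.
\end{equation}

Let $e_1,\ldots,e_N$ be the standard basis of $\R^N$, and let $e_0=0$. For
$y\in[0,\infty)^{N+1}$ put $z(y)=\sum_{j=0}^N\beta_jy_j$. If $y\neq0$, let
$C(y)$ be the covariance matrix of a random vector equal to $e_j$ with
probability $\beta_jy_j/z(y)$, $0\leq j\leq N$. Put $C(0)=0$. The entries of
$C$ are bounded by $1$, continuous off the origin, and unchanged by scaling
$y$. If all $y_j>0$, then $C(y)$ is positive definite, because
$h^\top e_0=\cdots=h^\top e_N$ forces $h=0$. Finally, put
$$
V_m=\frac1m\sum_{k=1}^{\ell_m}C(\Gamma_{k-1}),
\qquad
\Delta=\diag(\beta_1,\ldots,\beta_N).
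$$

\section{The results}

The following law of large numbers is all that we need to know about the
geometry of the model.

\begin{lm}
\label{LLN}
Under Assumption \ref{A1}, $V_m$ converges in probability to a non-random
positive definite matrix $V=V(\beta,\mu)$.
\end{lm}

Put $J=\Delta^{-1}V\Delta^{-1}$. The next theorem identifies $J$ as the limit
information matrix, which is denoted by $J^{(0)}(\mu)$ in \cite{PS11}.

\begin{thr}
\label{score}
Under Assumption \ref{A1}, $m^{-1/2}\nabla L_m(\beta)\to\Nor(0,J)$ in
distribution and $-m^{-1}\nabla^2L_m(\beta)\to J$ in probability.
\end{thr}

The main theorem of \cite{PS11}, with existence and uniqueness of the MLE
included, is as follows.

\begin{thr}
\label{main}
Under Assumption \ref{A1}, with probability tending to $1$ the equation
$\nabla L_m=0$ has exactly one solution $\widehat\beta_m$ in $(0,\infty)^N$,
and this solution maximises $L_m$. Moreover,
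$$
\sqrt m\,(\widehat\beta_m-\beta)\to\Nor(0,J^{-1})
$$
in distribution as $m\to\infty$.
\end{thr}

\noindent{\bf Remark.}
It follows that the same limit holds if the parameter is restricted to an open
set containing $\beta$. The case of unknown $N$ is also covered. If the
estimator $\widehat N=\max_{k\leq\ell_m}\nu(X_k,X(k-1))$ is less than $N$, then
$L_m$ is non-increasing in $\alpha_N$ and cannot have a unique maximiser.
Hence $\P(\widehat N=N)\to1$.

\section{The likelihood ratio}
\label{ratio}

Let $\F_k=\sigma(X(k))$. Put $\xi_k=e_{\nu(X_k,X(k-1))}$ for $k\leq M_m$, and
$\xi_k=0$ for $k>M_m$. By (\ref{dens}), if $\Gamma_{k-1}\neq0$ then
\begin{equation}
\label{type}
\P(\xi_k=e_j\mid\F_{k-1})=\beta_j\Gamma_{j,k-1}/z(\Gamma_{k-1}),
\qquad 0\leq j\leq N.
\end{equation}
So in all cases $\xi_k$ has conditional covariance matrix $C(\Gamma_{k-1})$.
Define
$$
\zeta_k=\frac{\xi_k-\E(\xi_k\mid\F_{k-1})}{\sqrt m},\qquad
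S_m=\sum_{k=1}^{\ell_m}\zeta_k,\qquad
Z_m(h)=\prod_{k=1}^{\ell_m}
\frac{e^{h^\top\zeta_k}}{\E(e^{h^\top\zeta_k}\mid\F_{k-1})},
$$
where $h\in\Cc^N$ and $\top$ denotes transposition without conjugation.

Let $h$ range over a bounded subset of $\Cc^N$, and let $m$ be large. Since
$|\zeta_k|\leq2/\sqrt m$, Taylor's formula shows that the $k$th denominator
equals
$$
1+\frac{h^\top C(\Gamma_{k-1})h}{2m}+O(m^{-3/2})
=\exp\left(\frac{h^\top C(\Gamma_{k-1})h}{2m}+O(m^{-3/2})\right).
$$
In particular it is not zero. Multiplying $\ell_m=O(m)$ such terms gives
\begin{equation}
\label{key}
Z_m(h)=\exp\left(h^\top S_m-\tfrac12h^\top V_mh+O(m^{-1/2})\right),
\end{equation}
where the bound on the error is non-random and uniform in $h$. Also, the $k$th
factor of $Z_m(h)$ is bounded, is $\F_k$-measurable, and has conditional mean
$1$ given $\F_{k-1}$. Therefore
\begin{equation}
\label{one}
\E Z_m(h)=1.
\end{equation}

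For real $h$ put $\beta(h)=(\beta_je^{h_j/\sqrt m})_{j=1}^N$; this is a
diffeomorphism of $\R^N$ onto $(0,\infty)^N$. The centring of $\xi_k$ cancels
in each factor of $Z_m(h)$. So (\ref{loglik}) and (\ref{type}) give, on the
event $\{M_m\geq\ell_m\}$,
\begin{equation}
\label{LR}
\Lambda_m(h):=\log Z_m(h)=L_m(\beta(h))-L_m(\beta),\qquad h\in\R^N.
\end{equation}
The function $\Lambda_m$ is $h^\top S_m$ minus a sum of cumulant generating
functions of bounded centred vectors. Hence it is concave and real analytic,
with $\nabla\Lambda_m(0)=S_m$ and $\nabla^2\Lambda_m(0)=-V_m$. By the chain
rule,
\begin{equation}
\label{chain}
\frac{\Delta\nabla L_m(\beta)}{\sqrt m}=S_m,\qquad
-\frac{\Delta\nabla^2L_m(\beta)\Delta}{m}=V_m+\frac{\diag(S_m)}{\sqrt m}.
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

By Theorem \ref{score} and (\ref{chain}), $H_m:=V^{-1}S_m$ converges in
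distribution to $\Nor(0,V^{-1})$, and so is bounded in probability. Fix
$\eps>0$. By (\ref{key}) and Lemma \ref{LLN},
$$
\sup_{|w|=\eps}
\left|\Lambda_m(H_m+w)-\Lambda_m(H_m)+\tfrac12w^\top Vw\right|\to0
$$
in probability. As $V$ is positive definite, with probability tending to $1$
we have $\Lambda_m(h)<\Lambda_m(H_m)$ whenever $|h-H_m|=\eps$, and then by
concavity whenever $|h-H_m|\geq\eps$.

On this event $\Lambda_m$ attains its maximum, and does so only within distance
$\eps$ of $H_m$. The maximiser $\widehat h_m$ is unique, since otherwise
$\Lambda_m$ would be maximal on a segment and so, being analytic, on a whole
line. By concavity there is no other stationary point. In view of (\ref{LR}),
this proves the first assertion, with $\widehat\beta_m=\beta(\widehat h_m)$.

Since $\eps$ is arbitrary, $\widehat h_m-H_m\to0$ in probability. Therefore
$$
\sqrt m\,(\widehat\beta_m-\beta)=\Delta H_m+o_{\P}(1)
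\to\Nor(0,\Delta V^{-1}\Delta)=\Nor(0,J^{-1})
$$
in distribution. \done

\subsection{Proof of Theorem \ref{score}}

Fix $h\in\R^N$. By (\ref{key}) and Lemma \ref{LLN},
$Z_m(\ii h)=e^{\ii h^\top S_m}W_m$, where the variables $W_m$ are uniformly
bounded for large $m$ and tend in probability to $c=e^{h^\top Vh/2}$. By
(\ref{one}),
$$
\left|c\,\E e^{\ii h^\top S_m}-1\right|
=\left|\E\left(e^{\ii h^\top S_m}(c-W_m)\right)\right|
\leq\E|c-W_m|\to0.
$$
So $S_m\to\Nor(0,V)$ in distribution, by L\'evy's continuity theorem. Both
assertions now follow from (\ref{chain}) and Lemma \ref{LLN}. \done

\subsection{Proof of Lemma \ref{LLN}}

Let $A_m(t)$ be the number of points of $\eta^{D_m}_t$, and put
$G_m(t)=\Gamma_{A_m(t)}/m$. We find the limit of $G_m(t)$ for fixed $t>0$ and
then integrate over time.

\medskip\noindent\emph{Localisation.}
A \emph{chain} is a sequence of arrivals, each earlier than the preceding one
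and located within distance $R$ of it. Whether an arrival is accepted depends
only on the chains that start from it. If $v$ is the volume of $B(0,R)$, then
the expected number of chains of $n$ arrivals starting in $B(x,2R)$ by time $t$
is
$$
\eps_n=2^d(bvt)^n/n!,
$$
which tends to $0$ as $n\to\infty$. If there is no such chain, then all chains
starting in $B(x,2R)$ by time $t$ stay in $B(x,nR)$. So almost surely each
arrival starts only finitely many chains, and the rule of Section \ref{model}
defines a process $\eta_t=\eta^{\R^d}_t$ with translation invariant law.
Moreover, with probability at least $1-\eps_n$,
\begin{equation}
\label{local}
\eta^D_t\cap B(x,2R)=\eta_t\cap B(x,2R)
\quad\mbox{for all } D\supset B(x,nR).
\end{equation}

\medskip\noindent\emph{The limit at a fixed time.}
Put $g_j(t)=\P(\nu(0,\eta_t)=j)$ for $0\leq j\leq N$, and $g=(g_0,\ldots,g_N)$.
Then $g_j(t)>0$. Indeed, with positive probability there are exactly $j$
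arrivals in $B(0,2R)$ by time $t$, all located in $B(0,R)$ and with marks below
$\min_{i\leq N}\beta_i$; in that case all of them are accepted.

The $j$th component of $G_m(t)$ is the average over $x\in D_m$ of
$\mathbf{1}\{\nu(x,\eta^{D_m}_t)=j\}$. Replace this indicator by
$I(x)=\mathbf{1}\{\nu(x,\eta^{B(x,nR)}_t)=j\}$. By (\ref{local}) the average
changes by at most $\eps_n+o(1)$ in $L^1$, where the $o(1)$ accounts for those
$x$ within distance $nR$ of the boundary. The new average has mean within
$\eps_n$ of $g_j(t)$. Its variance is $O(1/m)$, because $I(x)$ and $I(y)$ are
independent for $|x-y|>2nR$. Letting $m\to\infty$ and then $n\to\infty$, we get
\begin{equation}
\label{fixed}
G_m(t)\to g(t)\quad\mbox{in } L^1.
\end{equation}

\medskip\noindent\emph{Integration over time.}
The counting process $A_m$ has intensity $r(s)=m\,z(G_m(s-))\leq bm$. Recall
that for a bounded predictable process $F$, the integral
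$\int_0^tF\,(dA_m-r\,ds)$ has mean zero and variance $\E\int_0^tF^2r\,ds$. Take
$F(s)=f(G_m(s-))$, where $f$ is the constant $1$ or an entry of $C$. The
variance is then at most $bmt$. Divide the integral by $m$, and apply
(\ref{fixed}) and bounded convergence to the $ds$ term, noting that $fz$ is
continuous. This gives
\begin{equation}
\label{sum}
\frac1m\sum_{k=1}^{A_m(t)}f(\Gamma_{k-1})\to\int_0^tf(g(s))\,z(g(s))\,ds
\quad\mbox{in } L^1.
\end{equation}

In particular $A_m(t)/m\to a(t):=\int_0^tz(g(s))\,ds$. The density $a(t)$
increases strictly and continuously from $0$ to $\theta_\infty$ (see the
Appendix), so $a(\tau)=\mu$ for a unique $\tau\in(0,\infty)$. Replacing
$\ell_m$ by $A_m(\tau)$ in the definition of $V_m$ changes each entry by at
most $|\ell_m-A_m(\tau)|/m$, which tends to $0$ in probability. Hence, by
(\ref{sum}),
\begin{equation}
\label{V}
V_m\to V=\int_0^\tau C(g(s))\,z(g(s))\,ds
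\end{equation}
in probability. Since all $g_j(s)>0$, the integrand is positive definite, and
therefore so is $V$. \done

\bigskip\noindent{\bf Remark.}
With $\gamma=g\circ a^{-1}$, the substitution $\lambda=a(s)$ in (\ref{V}) gives
the integral representation used in \cite{PS11}:
$$
J_{ij}=\int_0^\mu\left(
\frac{\delta_{ij}\,\gamma_i(\lambda)}{\beta_i\,z(\gamma(\lambda))}
-\frac{\gamma_i(\lambda)\gamma_j(\lambda)}{z(\gamma(\lambda))^2}
\right)d\lambda .
$$

\section*{Appendix. On the jamming density}

The jamming density can be defined either as $\lim_m M_m/m$ or as
$a(\infty)=\lim_{t\to\infty}a(t)$. We check that the two definitions agree, by
showing that $M_m/m\to a(\infty)$ in $L^1$. Only (\ref{local}) and (\ref{sum})
are used, and these do not depend on Assumption \ref{A1}. Note that
$a(\infty)<\infty$, since $M_m/m$ is bounded.

Tile $\R^d$ by translates of a cube $Q$ of diameter $R$ and volume $q$. Call a
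tile \emph{available} for a configuration $\eta$ if its points $x$ with
$\nu(x,\eta)\leq N$ form a set of positive volume. Let $U(t)$ be this volume
for $Q$ and $\eta_t$. Then
$$
\E\int_0^\infty U(t)\,dt=q\int_0^\infty\sum_{j=0}^Ng_j(t)\,dt
\leq\frac{q\,a(\infty)}{\min_{j\leq N}\beta_j}<\infty .
$$
Only finitely many points are ever accepted within distance $R$ of $Q$, so $U$
is eventually constant, and the constant must almost surely be $0$. Thus
$\pi(t):=\P(U(t)>0)\to0$ as $t\to\infty$.

By (\ref{local}), for fixed $t$ the expected number of tiles that meet $D_m$
and are available for $\eta^{D_m}_t$ is $(\pi(t)+o(1))m/q$. Each of them
receives at most $N+1$ further points, and the other tiles almost surely
receive none. Since $A_m(t)/m\to a(t)$ in $L^1$,
$$
\limsup_{m\to\infty}\E\left|\frac{M_m}{m}-a(\infty)\right|
\leq\frac{(N+1)\pi(t)}{q}+a(\infty)-a(t).
$$
The right side tends to $0$ as $t\to\infty$. \done

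\end{document}
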